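# Scheduling Two Chains of Unit Jobs on One Machine: Short Proofs of the Facet Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arbib, Labbé and Servilio gave several families of facets for the polytopes of partial and complete schedules of two chains of unit jobs. We prove their results by counting free slots and changing one job at a time. For partial schedules, a deletion lemma removes from the problem every variable with coefficient zero, and the four clique families become a single inequality with a single short proof. For complete schedules with at least one idle slot, an exchange argument replaces dynamic programming, duality and projection. We correct some misprints and determine exactly the boundary indices for which the original inequalities are not facets.

**Keywords:** Chain Precedence, Time-indexed Formulation, Facets.

## 1 Introduction

This paper concerns the facets of the polytopes associated with the following problem.

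**Problem 1** *Two chains of $n_1\ge1$ and $n_2\ge1$ unit jobs share a machine with $n\ge n_1+n_2$ time-slots. Each job-slot pair has a revenue. Place an initial segment of each chain in distinct slots, in chain order, so as to collect the largest revenue.*

This is the *partial* problem PSP$_2$. In the *complete* problem CSP$_2$, both chains must be scheduled entirely.

*Literature*

The main result of Arbib, Labbé and Servilio [1] is a list of facets for these problems: Theorems 3.1–3.7 for PSP$_2$ and Theorem 4.1 for CSP$_2$. They also describe the partial polytope of one chain (Theorem 3.8). All numbers quoted from [1] refer to the preprint of January 14, 2011.

Without precedence constraints, the facets with right-hand side 1 or 2 of the time-indexed polytope of partial schedules were characterized by van den Akker et al. [6]. Waterer et al. [7] gave simpler proofs in terms of cliques and lifted 5-holes. With precedence constraints but no machine constraints, integrality results have been found several times; see Möhring et al. [3].

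*Motivation*

In [1], the precedence and slot inequalities of PSP$_2$ are handled by solving for the coefficients of a hyperplane, group by group. For the other five families the reader is sent to separate documents, which we could not consult. For CSP$_2$, the constraints are derived by three projections of the dual of a dynamic program. We know of no later proof of these results.

*This paper*

Comparing tight points is the standard way to establish a facet [4]. The sets $E_{hs}$ used below already occur in [1], as does the use of one chain to keep a slot inequality tight while the other varies. Our simplification is to combine these devices with deletion of a last job (Lemma 2.1), to merge the clique families, and to treat complete schedules in the original variables. No result of [1] is used in the proofs.

| Result of [1] | Proved here in |
|---|---|
| Theorem 3.1 (precedence) | Theorem 3.1 |
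| Theorems 3.2–3.5 (cliques) | Theorem 3.2 |
| Theorem 3.6 (lifted 5-holes) | Theorem 3.3 |
| Theorem 3.7 (one negative coefficient) | Theorem 3.4 |
| Theorem 3.8 (one chain) | Theorem 3.5 |
| Theorem 4.1 (complete schedules) | Theorem 4.1 |

Some index ranges in [1] run past the end of a chain and include inequalities that are not facets. Whenever we exclude such a case, we prove that it is not a facet. Misprints are discussed next to the inequalities concerned.

Section 2 fixes the notation and proves the lemma. Sections 3 and 4 deal with partial and complete schedules, respectively.

## 2 Problem formulation and general properties

Write $[r,s]=\{r,\dots,s\}$ and $[t]=[1,t]$. A *schedule* is a pair $(A,B)$ of disjoint subsets of $[n]$ with $|A|\le n_1$ and $|B|\le n_2$. For $1\le h\le n_1$ and $h\le s\le n$, the 0-1 variable $x_{hs}$ equals 1 when $s$ is the $h$-th smallest element of $A$. The variables $y_{hs}$ are defined likewise from $B$. A variable with indices outside these ranges is read as zero. The convex hull of the vectors $(x,y)$ is $P^2_{PS}$. Every statement below has a mirror image, obtained by exchanging the chains.

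Put
$$a_t=|A\cap[t]|,\qquad b_t=|B\cap[t]|,\qquad X_{ht}=\sum_{s\le t}x_{hs},\qquad Y_{ht}=\sum_{s\le t}y_{hs}.$$
In a schedule, $X_{ht}=1$ exactly when $a_t\ge h$, and $Y_{ht}=1$ exactly when $b_t\ge h$. Moreover,
$$a_t+b_t\le t.\tag{1}$$

Once the slots of one chain are chosen, the other slots are called *free*. By "$m$ free slots ending at $r$" we mean slot $r$ and any $m-1$ earlier free slots. A variable is *last* in a schedule if it equals 1 and its job is the last scheduled job of its chain. For instance, $x_{hs}$ is last when $A$ is
$$E_{hs}=\{1,\dots,h-1\}\cup\{s\}.$$

Deleting a last job changes exactly one coordinate. Every unit vector is therefore a difference of two schedules, and $P^2_{PS}$ is full-dimensional. In particular, an inequality is not a facet if the schedules that are *tight* for it, that is, satisfy it with equality, also satisfy a second, non-proportional equation.

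The *support* of an inequality is the set of variables with nonzero coefficient. It is always denoted by $S$.

**Lemma 2.1** *A valid inequality with $S\neq\emptyset$ induces a facet of $P^2_{PS}$ if*

*(i) every variable outside $S$ is last in some tight schedule, and*

*(ii) the restrictions to $S$ of the tight schedules have affine dimension $|S|-1$.*

*Condition (ii) is automatic when the right-hand side and all nonzero coefficients equal 1.*

*Proof.* Deleting the last job in (i) leaves the schedule tight. So the direction space of the face contains the unit vectors of all variables outside $S$. By (ii), its projection onto $\mathbb R^S$ has codimension one. Hence the face has codimension one.

For the final claim, each variable of $S$ equals 1 in some schedule. By validity, this schedule is tight and restricts to the corresponding unit vector. □

## 3 PSP$_2$

**Theorem 3.1** *For $2\le i\le n_1$ and $i\le t\le n$, inequality*
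$$X_{it}-X_{i-1,t-1}\le0\tag{2}$$
*is valid and induces a facet of $P^2_{PS}$.*

*Proof.* Validity holds because job $i-1$ precedes job $i$.

(i) Given a variable $x_{hs}$ or $y_{hs}$ outside $S$, give its chain the slots $[s-h+1,s]$ and leave the other chain empty. Either no variable of $S$ equals 1, or jobs $i-1$ and $i$ of the first chain are adjacent. In both cases the schedule is tight.

(ii) The restrictions include 0 and, for $i-1\le r<s\le t$, the incidence vector of $\{x_{i-1,r},x_{is}\}$. The pairs with $r=i-1$ or $s=t$ form a spanning tree on $S$, so they give $|S|-1$ linearly independent vectors. □

### 3.1 Clique inequalities

**Theorem 3.2** *Let $1\le p,q\le t\le n$ with $p+q>t$, and put $i=t+1-q$, $j=t+1-p$. Inequality*
$$\Big(X_{pt}+\sum_{h=i}^{p-1}x_{ht}\Big)+\Big(Y_{qt}+\sum_{h=j}^{q-1}y_{ht}\Big)\le1\tag{3}$$
*is valid. Suppose both chains occur in it, that is, $i\le n_1$ and $j\le n_2$. Then it induces a facet of $P^2_{PS}$ if and only if*
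$$(p\le n_1\ \text{ or }\ p=t)\qquad\text{and}\qquad(q\le n_2\ \text{ or }\ q=t).$$

*Proof.* The first bracket equals 1 if $a_t\ge p$, or if $t\in A$ and $a_t\ge i$. Otherwise it equals 0. The second bracket is symmetric. Suppose both equal 1. One chain does not use slot $t$, say $t\notin A$. Then $a_t+b_t\ge p+j=t+1$, contradicting (1).

Assume the stated condition. By Lemma 2.1 and symmetry, it suffices to complete every $A$ to a tight schedule.

- If the first bracket equals 1, take $B=\emptyset$.
- If it equals 0 and $t\notin A$, then $a_t\le p-1=t-j$. Take for $B$ any $j$ free slots ending at $t$.
- If it equals 0 and $t\in A$, then $1\le a_t\le i-1=t-q$. Thus $q<t$, and so $q\le n_2$. Take for $B$ any $q$ free slots of $[t]$.

Conversely, suppose $n_1<p<t$. Replacing $p$ by $t$ in (3) only adds $y_{1t}+\dots+y_{j-1,t}$ to the left-hand side, and the result is valid. So $y_{1t}=0$ in all tight schedules, and (3) is not a facet. The case $n_2<q<t$ is symmetric. □

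Up to mirror images, the four clique families of [1] are the following cases of (3).

| Family of [1] | $p$ | $q$ |
|---|---|---|
| Theorem 3.2, inequality (14) | $t$ | $t$ |
| Theorem 3.3, inequality (15) | $i$ | $t-i+1$ |
| Theorem 3.4, inequality (17) | $i+1$ | $t-i+1$ |
| Theorem 3.5, inequality (19) | $t$ | $t-i+1$ |

In [1, (19)], the second sum must end at $t-i$, in agreement with its mirror image [1, (20)].

The ranges in [1] also allow one chain, say the second, to be absent from (3). All tight schedules then satisfy $X_{1n}=1$, so there is no facet other than the job constraint $X_{1n}\le1$ among these cases.

### 3.2 Odd hole inequalities

**Theorem 3.3** *Let $1\le i\le n_1-2$, $j\ge1$ and $t=i+j\le n-2$. Put*
$$U=x_{it}+x_{i,t+1}+X_{i+1,t},\qquad V=\sum_{h\ge i+2}x_{h,t+2}+Y_{j+1,t+1}+\sum_{h\le j}y_{h,t+2}.$$
*Inequality*
$$U+V+y_{jt}+Y_{j+2,t+1}\le2\tag{4}$$
*is valid. It induces a facet of $P^2_{PS}$ if and only if either $j+2\le n_2$, or $j+1=n_2$ and $i=1$.*

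This is the lifted 5-hole inequality of [1], with misprints corrected. In our copy, the hole contains $x_{i+1,t+2}$. That variable can equal 1 together with $x_{i,t+1}$ and $y_{jt}$, so it has to be replaced; $x_{i+2,t+2}$ does give a hole. Also, the displays [1, (21)] and [1, (22)] should be mirror images but disagree. We take the job range $j+1,j+2$ of the double sum from the former and the other limits from the latter. Finally, we start the last sum at 1 instead of $t-n_1+2$. Using the shorter job range or the printed starting index can only drop terms from (4). If any term is dropped, the inequality is dominated and is not a facet.

*Proof.* Clearly $U\le1$. The three terms of $V$ require, respectively, $a_{t+1}>i$, $b_{t+1}>j$ and $b_{t+1}<j$, and the first and third both use slot $t+2$. By (1), $V\le1$.

If $Y_{j+2,t+1}=1$, then $a_{t+1}<i$ and $b_{t-1}\ge j$, so $U=y_{jt}=0$. A violation of (4) thus needs $U=V=y_{jt}=1$. Now $y_{jt}=1$ gives $t\notin A$ and $a_t\le i$, so $U=1$ forces $x_{i,t+1}=1$. But then $a_{t+1}=i$ and $b_{t+1}=j$, so $V=0$. This proves validity.

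Assume the stated condition on $n_2$. We apply Lemma 2.1.

(i) The table gives a tight schedule for each variable **outside $S$**. Only the first row needs $j+2\le n_2$ as an assumption, and it is void when $i=1$.

| Variable | Slots of its chain | Slots of the other chain | Terms equal to 1 |
|---|---|---|---|
| $x_{hs}$, $h<i$ | $E_{hs}$ | $j+2$ free slots of $[t+1]$ | $V$, $Y_{j+2,t+1}$ |
| $x_{hs}$, $h\in\{i,i+1\}$, $s\ne t+1$ | $E_{hs}$ | $j$ free slots ending at $t$, and $t+1$ | $V$, $y_{jt}$ |
| $x_{i+1,t+1}$ | $E_{it}\cup\{t+1\}$ | $\{t+2\}$ | $U$, $V$ |
| $x_{hs}$, $h\ge i+2$ | $E_{hs}$ | $\{t+2\}\setminus E_{hs}$ | $U$, $V$ |
| $y_{hs}$, $h\le j$ | $E_{hs}$ | the first $i+1$ free slots, and $t+2$ | $U$, $V$ |
| $y_{hs}$, $h\in\{j+1,j+2\}$ | $E_{h-1,t}\cup\{s\}$ | $i$ free slots ending at $t+1$ | $x_{i,t+1}$, $y_{h-1,t}$ |
| $y_{hs}$, $h>j+2$ | $E_{hs}$ | $\emptyset$ | $V$, $Y_{j+2,t+1}$ |

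Being outside $S$ is used as follows. In row 2, it makes $t$ and $t+1$ free and gives $a_t\le i$. In row 5, it makes $t+2$ free, and either $b_t<j$, so that $X_{i+1,t}=1$, or $h=j$ and $s<t$, so that $x_{it}=1$. In row 6, it gives $s\ge t+2$.

(ii) Join two variables of $S$ if some schedule sets both to 1. By validity, that schedule is tight and restricts to the incidence vector of the edge. It suffices to show that this graph is connected and has an odd cycle. Indeed, a vector orthogonal to all edge vectors then vanishes on the cycle, hence everywhere, so the edge vectors span $\mathbb R^S$.

Variables $x_{hs}$ and $y_{gr}$ of $S$ are joined whenever $s\neq r$ and $h+g\le\max\{s,r\}$: if, say, $s<r$, take $A=E_{hs}$ and $g$ free slots ending at $r$. This rule and the set $A=[j+1,t+2]$ give the 5-cycle
$$x_{it},\quad x_{i+2,t+2},\quad y_{jt},\quad x_{i,t+1},\quad y_{j,t+2}.$$
Within $S$, the same rule joins each $x_{i+1,s}$ to $y_{j,t+2}$, each $y_{h,t+2}$ to $x_{it}$, and each $y_{j+1,s}$ to $x_{i,t+1}$ or $x_{it}$. Finally, $E_{h,t+2}$ joins $x_{h,t+2}$ to $x_{i+1,i+1}$, and $E_{j+2,s}$ joins $y_{j+2,s}$ to $y_{j+1,j+1}$.

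Conversely, if $j\ge n_2$, the $y$-terms of (4) sum to at most 1, so all tight schedules satisfy $X_{1n}=1$. If $j+1=n_2$ and $i\ge2$, then $x_{1,t+1}=1$ forces $U=0$ and $V+y_{jt}\le1$, so all tight schedules satisfy $x_{1,t+1}=0$. In neither case is (4) a facet. □

### 3.3 Other inequalities

The next inequality is [1, (23)], with $u$ in place of the index $s$ used there.

**Theorem 3.4** *Let $1\le i<n_1$, $k>i$, $j\ge2$, $t=i+j$ and $u=k+j\le n$. Inequality*
$$-x_{it}+(x_{ku}+X_{k+1,u})+(Y_{j,t-1}+y_{ju})\le1\tag{5}$$
*is valid. It induces a facet of $P^2_{PS}$ if and only if $k<n_1$ and $j\le n_2$.*

*Proof.* Each bracket is at most 1. If both equal 1, then (1) gives $a_u=k$ and $b_u=j$, so no slot of $[u]$ is idle. Also $x_{ku}=1$, whence $y_{ju}=0$ and $b_{t-1}=j$. Thus $[t,u]\subseteq A$, and slot $t$ holds job $k-(u-t)=i$. This proves validity.

Let $k<n_1$ and $j\le n_2$.

(i) For the variables outside $S$, use the following schedules.

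| Variable | Slots of its chain | Slots of the other chain | Term equal to 1 |
|---|---|---|---|
| $x_{hs}$, $h>k+1$ | $E_{hs}$ | $\emptyset$ | $X_{k+1,u}$ |
| $x_{hs}$, $h\le k+1$, $s\ne u$ | $E_{hs}$ | $j$ free slots ending at $u$ | $y_{ju}$ |
| $x_{hu}$, $h<k$ | $[u-h+1,u]$ | $[j]$ | $Y_{j,t-1}$ |
| $y_{hs}$, $h>j$ | $E_{hs}$ | $\emptyset$ | $Y_{j,t-1}$ |
| $y_{hs}$, $h\le j$ | $E_{hs}$ | the first $k+1$ free slots | $x_{ku}+X_{k+1,u}$ |

Being outside $S$ gives $a_u\le k$ in row 2, and $u\notin B$ and $b_{t-1}<j$ in row 5. Every row has $x_{it}=0$. In particular, job $i$ of the first chain is unscheduled or later than $t$ in row 3, and earlier than $t$ in row 5.

(ii) For a variable with coefficient $+1$, its set $E_{hs}$, with the other chain empty, is tight and restricts to the corresponding unit vector. The schedule $A=[j+1,u]$, $B=[j]$ is tight and has $x_{it}=1$. These $|S|$ restrictions are linearly independent.

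Conversely, if $j>n_2$, all tight schedules satisfy $X_{1n}=1$. If $k\ge n_1$, then $y_{1u}=1$ makes every positive term vanish, so all tight schedules satisfy $y_{1u}=0$. □

### 3.4 One chain: PSP$_1$

Let $P^1_{PS}$ be the convex hull of the schedules of the first chain alone. The next proof applies a known technique, rounding with one common threshold; see Bertsimas et al. [2], and compare Stanley's order polytope [5].

**Theorem 3.5** *$P^1_{PS}$ is described by the inequalities (2), $X_{1n}\le1$, $x_{n_1n_1}\ge0$, and $x_{hs}\ge0$ for $s>h$.*

*Proof.* The system is valid. Let $x$ satisfy it. By (2) with $t=i$ we have $x_{11}\ge\dots\ge x_{n_1n_1}$, so $x\ge0$. By (2) with $t=n$, all $X_{hn}\le1$.

Draw $\theta$ uniformly from $(0,1]$, and put job $h$ in the first slot $s$ with $X_{hs}\ge\theta$, if there is one. By (2), this is a schedule. Job $h$ occupies slot $s$ with probability $X_{hs}-X_{h,s-1}=x_{hs}$. So $x$ is an average of schedules. □

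## 4 CSP$_2$

As in [1, Theorem 4.1], assume $n>n_1+n_2$. Let $P^2_{CS}$ be the convex hull of the schedules with $|A|=n_1$ and $|B|=n_2$. All schedules in this section are of this kind. Job $h$ of the first chain must lie in the window $W_h=[h,h+n-n_1]$, and we keep only the variables $x_{hs}$ with $s\in W_h$. The second chain is treated likewise.

The job constraints $\sum_s x_{hs}=1$ and $\sum_s y_{hs}=1$ are listed among the facets in [1]. Since they are equations, the appropriate statement about them is part (a) below.

**Theorem 4.1** *Let $n>n_1+n_2$.*

*(a) The job constraints define the affine hull of $P^2_{CS}$.*

*(b) For every $t\in[n]$, inequality $\sum_hx_{ht}+\sum_hy_{ht}\le1$ induces a facet of $P^2_{CS}$.*

*(c) For $2\le i\le n_1$ and $i\le t<i+n-n_1$, inequality (2) induces a facet of $P^2_{CS}$. For larger $t$ it holds with equality on $P^2_{CS}$.*

*Proof.* Fix $h$ and distinct $r,s\in W_h$. Fill the slots outside $W_h$ with the other jobs of the first chain. Choose $B\subseteq W_h\setminus\{r,s\}$, a set of $n-n_1-1\ge n_2$ slots. Placing job $h$ at $r$ or at $s$ gives two schedules that differ only in $x_{hr}$ and $x_{hs}$. The same exchange works for the second chain.

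(a) By the exchange, an affine function vanishing on $P^2_{CS}$ has equal coefficients on all variables of any one job. It is therefore a combination of the job equations.

For (b) and (c), let $\varphi$ be an affine function vanishing on the tight schedules. It suffices to show that some schedule is not tight, and that on $P^2_{CS}$ the function $\varphi$ is a multiple of the slack.

(b) Some schedule leaves $t$ idle. For $r,s\ne t$, both schedules of the exchange are tight, provided we put $t$ in $B$ when $t\in W_h$. After subtracting job equations, we may thus assume that $\varphi$ involves only variables of slot $t$ and a constant $c$. Each of these variables equals 1 in some schedule, where the others vanish. So each has coefficient $-c$, as required.

(c) For $t\ge i+n-n_1$, both terms of (2) equal 1. Let $t<i+n-n_1$. Using the job equations, write $\varphi$ in terms of $y$ and of the $X_{h,h+d}$ with $0\le d<n-n_1$. For each such $d$, fix $B$ outside $[d+1,d+n_1+1]$ and consider the sets
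$$A_{d,h}=[d+1,d+n_1+1]\setminus\{d+h+1\},\qquad 0\le h\le n_1.$$
Passing from $A_{d,h-1}$ to $A_{d,h}$ raises $X_{h,h+d}$ by one and changes no other coordinate. All these schedules are tight except $A_{t-i,i-1}$. Hence every $X$-coefficient of $\varphi$ vanishes, apart from those of $X_{i-1,t-1}$ and $X_{it}$. Comparing $A_{t-i,i-2}$ with $A_{t-i,i}$ shows that these two are opposite. Thus
$$\varphi=\lambda\,(X_{it}-X_{i-1,t-1})+\psi(y).$$

Finally, every $B$ belongs to a tight schedule. If its $i$-th free slot is at most $t$, let $A$ be the first $n_1$ free slots; both terms of (2) equal 1. Otherwise skip the first free slot and take the next $n_1$; both terms equal 0. So $\psi$ vanishes on every schedule. □

## 5 Conclusions

The facet theorems of [1] follow from one feature of the problem: one chain can usually keep an inequality tight while a job of the other is deleted or moved. With misprints corrected, this proves each listed family wherever it is facet-inducing, and the remaining boundary cases have been shown not to be facets. Inequality (3) also allows parameters with $p+q\ge t+3$ and $p,q<t$, which lie outside the four clique families of [1]. We have not addressed the question, raised in [1], of a complete description of $P^2_{PS}$ and $P^2_{CS}$.
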